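\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Subspace Clustering through Sub-Clusters: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
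\maketitle

\begin{abstract}
A large dataset near a union of subspaces can be clustered by sampling a few points and comparing their neighborhoods, called sub-clusters. Li, Hannig and Mukherjee gave two guarantees for this procedure: each sub-cluster comes from a single subspace, and a ridge regression distance tells which sub-clusters share a subspace. We give short, self-contained proofs of both, under the original assumptions and with smaller failure probabilities. The key observation is that a sub-cluster which is well spread over its own subspace is automatically far from the other subspaces. The second guarantee therefore reduces to one eigenvalue bound, which follows from Jensen's inequality on a ball.
\end{abstract}

\section{Introduction}
Subspace clustering asks for a partition of high dimensional data into groups that each lie near a low dimensional subspace. Comparing all pairs of points is expensive on large datasets. The sub-cluster based algorithm (SBSC) of \citet{LHM} compares only a small sample of points, and represents each of them by its nearest neighbors in the full dataset. In this paper, we revisit the proof that these comparisons are correct.

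\subsection{Related Work}
The neighborhoods in SBSC are found by thresholding inner products, as in \citet{HB}. \citet{LHM} proved two theorems about them, the sub-cluster preserving property and the correct neighborhood property. We know of no other proof of these theorems.

Most of their analysis goes into the second theorem, and it has three parts. The smallest singular value of a sub-cluster is bounded by means of the permeance estimate of \citet{LMTZ} and a second empirical process bound. Noise is handled by a Neumann series. Distances across subspaces are then bounded by a further concentration argument for every pair of sub-clusters.

Several of our ingredients are borrowed. From \citet{LHM} we keep the outline of the proof of the first theorem, the order statistic estimate in Lemma~\ref{lem:events}(b), the splitting of a neighbor into parts parallel and orthogonal to the sampled point, and the resolvent form of the ridge residual. Lemma~\ref{lem:quad} is a case of \citet[Lemma 0.1]{Bechar}, a signed version of an inequality of \citet{LM}. Lemma~\ref{lem:spread} is a stripped-down form of the PAC-Bayesian smoothing that \citet{Oliveira}, following \citet{AC}, applied to smallest eigenvalues. Smoothing over Euclidean balls appears in \citet[Proposition 2]{Zhiv}. Everything we use from these papers is proved below.

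\subsection{Contribution}
We replace the three parts of the original argument as follows.
\begin{enumerate}
\item The singular value bound comes from a fourth moment calculation and one application each of Jensen's and Markov's inequalities. No empirical process theory or covering argument is needed.
\item Noise is handled by one exact matrix identity.
\item The pairwise concentration argument disappears. The same singular value bound makes distances within a subspace small and, by taking a trace, makes distances across subspaces large.
\end{enumerate}
As a result, the second theorem holds under weaker assumptions, and two terms drop out of its failure probability, including the one that is quadratic in the sample size. Our proof also treats the neighbors that the algorithm selects from the noisy data, whereas Lemma 5 of \citet{LHM} ranks neighbors by their noiseless inner products.

\subsection{Paper Organization}
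Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:theory} gives the model, the assumptions and the theorems, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\subsection{Notation}
The data are unit vectors $\y_1,\dots,\y_N\in\mathbb{R}^D$ in $K\ge2$ clusters. Cluster $k$ has $N_k$ points and is associated with a subspace $\cS_k$ of dimension $d\ge 2$, with orthonormal basis $\mathbf{U}_k$ and orthogonal projection $\bP_k$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the semidefinite order. The positive and negative parts of a vector $\bc$ are $\bc_+$ and $\bc_-$. The $p$ quantile of the beta distribution $\beta(\frac12,\frac{d-1}2)$ is $Q_p$. Our $m,T,\gamma,g$ are the $d_{\max},T_l,g_1,g_2$ of \citet{LHM}.

\section{The Sub-Cluster Based Algorithm}\label{sec:algo}
The theorems concern the first three steps of SBSC, which take integers $n,m\ge1$ and a ridge parameter $\lambda>0$.
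\begin{enumerate}
\item Sample $n$ indices, independently of the data.
\item For each sampled $i$, let $\C_i$ consist of the $m+1$ indices $j$ with the largest scores $|\ip{\y_i}{\y_j}|$. The sub-cluster $\Y_i$ is the matrix with columns $\y_j$, $j\in\C_i$.
\item For sampled $i$ and $j$, compute
\[
\dist(\Y_i,\Y_j)=\|\R(\Y_j)\Y_i\|_F+\|\R(\Y_i)\Y_j\|_F,
\]
where $\R(\Y)=\I-\Y(\Y^T\Y+\lambda\I)^{-1}\Y^T=\lambda(\Y\Y^T+\lambda\I)^{-1}$.
\end{enumerate}
The later steps apply spectral clustering to the sample and classify the other points. We condition on the sampled indices throughout, and write $n_k$ for the number of them in cluster $k$.

\section{Clustering Accuracy}\label{sec:theory}

\subsection{Model Specification}
The points are independent. A point of cluster $k$ is $\y_j=\hat\y_j/\|\hat\y_j\|$ with $\hat\y_j=\zeta_j\mathbf{U}_k\mathbf{a}_j+\hat{\mathbf{e}}_j$. Here $\mathbf{a}_j$ is uniform on $\mathbb{S}^{d-1}$, $\zeta_j^2\sim\chi^2_d$, and $\hat{\mathbf{e}}_j\sim\mathcal{N}(\mathbf{0},d\sigma^2\I)$, all independent. Equivalently, $\hat\y_j\sim\mathcal{N}(\mathbf{0},\bP_k+d\sigma^2\I)$. Almost surely there are no ties among the scores, and $i\in\C_i$.

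We use the decomposition
\begin{equation}\label{eq:xy}
\y_j=\sqrt{1-\|\bw_j\|^2}\;\x_j+\bw_j,\qquad \x_j=\frac{\bP_k\y_j}{\|\bP_k\y_j\|},\qquad \bw_j=(\I-\bP_k)\y_j .
\end{equation}
The vector $\bP_k\hat\y_j$ is an isotropic Gaussian in $\cS_k$, independent of $(\I-\bP_k)\hat\y_j$. Hence $\x_j$ is uniform on the unit sphere of $\cS_k$ and independent of $\bw_j$.

Let $\mu^{(kl)}_1\ge\dots\ge\mu^{(kl)}_d$ be the cosines of the principal angles between $\cS_k$ and $\cS_l$, so that $\tr(\bP_k\bP_l)=\sum_r(\mu_r^{(kl)})^2$. Put $\mu_r^{(k)}=\max_{l\ne k}\mu_r^{(kl)}$.

\begin{defn}
The sub-cluster preserving property holds if each $\C_i$ is contained in the cluster of $i$.
\end{defn}

\begin{defn}
The correct neighborhood property holds if $\dist(\Y_i,\Y_j)<\dist(\Y_i,\Y_{j'})$ whenever $\Y_j$ comes from the same cluster as $\Y_i$ and $\Y_{j'}$ comes from another.
\end{defn}

\subsection{Theoretical Properties of SBSC}

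\subsubsection{Assumptions}
The assumptions are built from three conditions, on sampling density, noise and separation:
\begin{gather}
T^2\le\min_k Q_{1-m/N_k^{1-\rho}},\label{eq:dens}\\
\frac{g^2}{D\sigma^2}>3+\frac6\eta,\qquad d\ge(2+2\eta)^2\log N,\label{eq:noise}\\
\|\bc^{(k)}_+\|>\|\bc^{(k)}_-\|\ \text{ and }\ \sum_{r=1}^d c^{(k)}_r>0\ \text{ for all }k,\quad\text{where } c^{(k)}_r=\gamma^2-(\mu_r^{(k)})^2.\label{eq:sep}
\end{gather}
All parameters are positive. Assumptions A2 and A4 are those of \citet{LHM}, under their original labels. Assumption B lists what our proof of the second theorem uses.

\begin{enumerate}
\item[A2.] Conditions \eqref{eq:dens}--\eqref{eq:sep} hold with $\rho<1$ and $T=\dfrac{4g+2g^2+(1+g)\gamma}{1-g}$.

\item[A4.] Conditions \eqref{eq:dens}--\eqref{eq:sep} hold with $\gamma=T$, and for some $q_0,t>0$,
\begin{gather}
\frac{(T^2m-C_2)C_2-C_1^2/4}{T^2m}\ge q_0,\label{eq:A3}\\
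f\le\frac12,\qquad \frac{f\sqrt{m+1}}{1-f}\,W\le L,\qquad gW\le L,\qquad 6L\le\sqrt{1-T^2}.\label{eq:A4}
\end{gather}
Here
\begin{gather*}
h=2+t\sqrt{\frac{\log N}{d-2}},\qquad \xi=\sqrt{\frac{2m}{\pi(d-1)}},\qquad C_1=h\sqrt m,\qquad C_2=\frac{(\xi-h)^2}{2},\\
W=\sqrt{\frac{d(1+g)^4\lambda^2}{q_0^2}+D-d},\qquad f=\frac{(2g-g^2)(m+1)W}{2(1-g)\lambda},\\
L=\frac{\lambda(1+g)^2\sqrt{d(m+1)}}{q_0(1-g)}.
\end{gather*}

\item[B.] Conditions \eqref{eq:dens} and \eqref{eq:noise} hold with $m\ge21d$ and $T^2\ge1/(\pi d)$. For some $s\in(0,1]$ we have $\tr(\bP_k\bP_l)\le(1-s^2)d$ for all $k\neq l$, and
\begin{equation}\label{eq:B}
\frac{64d\lambda}{m}+4\kappa\le\frac s9,\qquad\text{where }\kappa=g\sqrt{\frac{m+1}{\lambda}}.
\end{equation}
\end{enumerate}

The trace condition in B bounds the subspace affinity of \citet{SC}. The two terms in \eqref{eq:B} measure ridge bias and noise. Lemma~\ref{lem:AB} shows that A4 implies B. Its proof also shows that A4 forces $\lambda=O(m^{1/2}d^{-3/2})$ and $g=O(m^{-1/2}d^{-3/2})$. For fixed $s$, Assumption B allows $\lambda$ of order $m/d$ and $g$ of order $d^{-1/2}$.

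\subsubsection{Main Theorems}
The failure probabilities involve
\begin{gather*}
\delta_k=\frac{N_k-m}{m(N_k+1)(N_k^\rho-1)^2},\qquad \nu=N^{1-\left(1+\frac{\eta}{2+\eta}\right)^2},\\
\epsilon_1=\min_k\frac{\sum_r c_r^{(k)}}{2\|\bc_+^{(k)}\|+\sqrt{4\|\bc_+^{(k)}\|^2+2\sum_r(c_r^{(k)})_+}}.
\end{gather*}

\begin{thm}\label{thm:1}
If A2 holds, then the sub-cluster preserving property fails with probability at most
\[
\nu+\sum_{k=1}^K n_k\delta_k+(K-1)n\,e^{-\epsilon_1^2}.
\]
\end{thm}

Theorem 1 of \citet{LHM} is the same statement with the first and last terms doubled.

\begin{thm}\label{thm:2}
Suppose that A4 holds, or more generally that B holds, and that the sub-cluster preserving property fails with probability at most $p_s$. Then the sub-cluster preserving and correct neighborhood properties both hold, except with probability at most
\begin{equation}\label{eq:ours}
p_s+\nu+\sum_{k=1}^K n_k\left(\delta_k+N_k2^{-(d-1)/2}\right).
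\end{equation}
\end{thm}

Theorem 2 of \citet{LHM} assumes A4 and has the failure probability
\begin{equation}\label{eq:theirs}
p_s+2\nu+\sum_{k=1}^K n_k\left(\delta_k+2(N_k-1)e^{-\epsilon_2^2}\right)+4n(n-1)e^{-\epsilon_1^2}+\frac{2n}{N^{t^2/2}},
\end{equation}
where $\epsilon_2=(\sqrt{d-1}-1)\big/\big(2+\frac1{\sqrt{d-1}+1}\big)$. Since $\epsilon_2^2\le(d-1)/4$, we have $2^{-(d-1)/2}\le e^{-\epsilon_2^2}$. Also $N_k\le2(N_k-1)$, because \eqref{eq:dens} forces $N_k>m$. So \eqref{eq:ours} is smaller than \eqref{eq:theirs}, and Theorem~\ref{thm:2} contains the original statement.

\section{Conclusion}\label{sec:conc}
Once the sub-clusters are pure and the noise is small, the correct neighborhood property follows deterministically from a single bound on how well each sub-cluster covers its subspace. This deduction, Steps 2 and 3 in the proof of Theorem~\ref{thm:2}, does not depend on how neighbors are chosen. It applies to any other selection rule for which the bound \eqref{eq:spread} can be verified.

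\appendix
\section{Proofs of Main Theorems}\label{app}
The first two lemmas serve both theorems.

\begin{lem}\label{lem:quad}
Let $z_r$ be independent standard normal variables and let $\epsilon>0$. If $c_r\ge-1$ for all $r$ and $\sum_rc_r\ge2\epsilon\|\bc\|+2\epsilon^2$, then $\Prob[\sum_rc_rz_r^2\le0]\le e^{-\epsilon^2}$.
\end{lem}

\begin{proof}
Take $\theta=\epsilon/(\|\bc\|+2\epsilon)<\frac12$. For $a\ge-2\theta$ we have $a-\log(1+a)=\int_0^a\frac{u}{1+u}\,du\le\frac{a^2}{2(1-2\theta)}$. By Markov's inequality, the logarithm of the probability is at most
\begin{align*}
\log\E e^{-\theta\sum_r c_rz_r^2}=-\frac12\sum_r\log(1+2\theta c_r)
&\le-\theta\sum_rc_r+\frac{\theta^2\|\bc\|^2}{1-2\theta}\\
&=-\theta\Big(\sum_rc_r-\epsilon\|\bc\|\Big)\le-\epsilon^2.\qedhere
\end{align*}
\end{proof}

Let $\mathcal{E}$ be the event that $\|\y_j-\x_j\|<g$ for all $j$. Let $\mathcal{D}_i$ be the event that $|\ip{\x_i}{\x_j}|\ge T$ for at least $m$ indices $j\ne i$ in the cluster of $i$.

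\begin{lem}\label{lem:events}
Assume \eqref{eq:dens} and \eqref{eq:noise}, and let $i$ be a sampled index in cluster $k$.
\begin{enumerate}
\item[(a)] $\mathcal{E}$ fails with probability at most $\nu$.
\item[(b)] $\mathcal{D}_i$ fails with probability at most $\delta_k$.
\item[(c)] $\Prob[\ip{\x_i}{\x_j}^2\ge\frac12]\le2^{-(d-1)/2}$ for each $j\neq i$ in cluster $k$.
\item[(d)] On $\mathcal{E}\cap\mathcal{D}_i$, every $j\in\C_i$ satisfies $|\ip{\x_i}{\x_j}|>T-4g$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\varphi$ be the angle between $\y_j$ and $\x_j$. Then $\|\y_j-\x_j\|\le\tan\varphi$, and $\tan^2\varphi$ has the law of $\frac{d\sigma^2}{1+d\sigma^2}\,\chi^2_{D-d}/\chi^2_d$ with independent chi-square variables. With $F=g^2/(D\sigma^2)$, it follows that
\[
\Prob\big[\|\y_j-\x_j\|\ge g\big]\le\Prob\big[F\chi^2_d-\tfrac dD\chi^2_{D-d}\le0\big].
\]
The coefficients of this quadratic form satisfy $c_r\ge-1$, $\sum_r c_r\ge d(F-1)$ and $\|\bc\|\le\sqrt d\,(F+1)$. Put $\tau=1/(2+\eta)<\frac12$ and $\epsilon=\tau\sqrt d$. The first part of \eqref{eq:noise} says that $(1-2\tau)F>3$, so
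\[
2\epsilon\|\bc\|+2\epsilon^2\le d\big(2\tau F+\tfrac32\big)\le d(F-1).
\]
Lemma~\ref{lem:quad} bounds the probability by $e^{-\tau^2d}$, which is at most $\nu/N$ by the second part of \eqref{eq:noise}. Now sum over $j$.

(b) Given $\x_i$, the $N_k-1$ variables $\ip{\x_i}{\x_j}^2$ are independent with law $\beta(\frac12,\frac{d-1}2)$. Applying the survival function of this law makes them uniform on $[0,1]$. The $m$-th smallest of these uniform variables, $U$, has law $\beta(m,N_k-m)$, with mean $m/N_k$ and variance $\frac{m(N_k-m)}{N_k^2(N_k+1)}$. By \eqref{eq:dens}, $\mathcal{D}_i$ holds if $U\le N_k^\rho\,m/N_k$. Chebyshev's inequality bounds the probability of the contrary by $\delta_k$.

(c) A standard normal $z$ satisfies $\Prob[z^2\ge a]\le e^{-a/2}$ for $a\ge0$. The probability in question is therefore $\Prob[z^2\ge\chi^2_{d-1}]\le\E e^{-\chi^2_{d-1}/2}=2^{-(d-1)/2}$.

(d) On $\mathcal{E}$, each score $|\ip{\y_i}{\y_j}|$ differs from $|\ip{\x_i}{\x_j}|$ by less than $2g$. If $\mathcal{D}_i$ also holds, then at least $m+1$ scores, counting $j=i$, exceed $T-2g$. So the score of every $j\in\C_i$ exceeds $T-2g$, and the claim follows.
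\end{proof}

The next two lemmas are needed only for Theorem~\ref{thm:2}. The first is the eigenvalue bound.

\begin{lem}\label{lem:spread}
Fix a unit vector $\x_0\in\mathbb{R}^d$ and numbers $\alpha_1,\dots,\alpha_m$ with $\frac1{4d}\le\alpha_j^2\le\frac12$. Let $\x_j=\alpha_j\x_0+\sqrt{1-\alpha_j^2}\,\bb_j$, where the $\bb_j$ are independent uniform unit vectors in $\x_0^\perp$. Then
\[
\sum_{j=1}^m\x_j\x_j^T\succeq\frac{m}{64d}\,\I
\]
except with probability at most $9^de^{-m/8}$.
\end{lem}

\begin{proof}
Write $S(\bv)=\sum_{j=1}^m\ip{\bv}{\x_j}^2$. Fix $\bv$ with $\|\bv\|\ge7$, and let $\bv'$ be its projection on $\x_0^\perp$. Then $\ip{\bv}{\x_j}=a+Z$, where $a=\alpha_j\ip{\bv}{\x_0}$ and $Z$ is symmetric with
\[
\E Z^2=\frac{(1-\alpha_j^2)\|\bv'\|^2}{d-1},\qquad \E Z^4=\frac{3(d-1)}{d+1}(\E Z^2)^2 .
\]
So $a+Z$ has second moment $a^2+\E Z^2\ge\|\bv\|^2/(4d)\ge12/d$, and fourth moment $a^4+6a^2\E Z^2+\E Z^4\le3(a^2+\E Z^2)^2$. The variable $V=(a+Z)^2/\E(a+Z)^2$ thus has $\E V=1$ and $\E V^2\le3$, which gives
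\[
\E e^{-d\ip{\bv}{\x_j}^2/36}\le\E e^{-V/3}\le1-\frac{\E V}3+\frac{\E V^2}{18}\le\frac56 .
\]
Let $\omega$ be the volume of the unit ball. By independence and Fubini's theorem,
\[
J=\frac1\omega\int_{7\le\|\bv\|\le9}e^{-dS(\bv)/36}\,\mathrm{d}\bv
\qquad\text{satisfies}\qquad \E J\le9^d(5/6)^m.
\]

If the conclusion fails, then $S(\bu)\le m/d$ for some $\bu$ with $\|\bu\|=8$. The unit ball centered at $\bu$ lies in the domain of integration. A uniform point of this ball has covariance $\I/(d+2)$ and the $\x_j$ are unit vectors, so the average of $S$ over the ball is $S(\bu)+m/(d+2)\le2m/d$. Jensen's inequality then gives $J\ge e^{-m/18}$. By Markov's inequality, this has probability at most $9^d(\frac56e^{1/18})^m\le9^de^{-m/8}$.
\end{proof}

The last lemma only translates the original constants.

\begin{lem}\label{lem:AB}
Assumption A4 implies Assumption B with $s=\sqrt{1-T^2}$.
\end{lem}

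\begin{proof}
Since $N_k>m$, we have $N\ge4$ and $d>4\log N>5$. If $T^2\ge\frac12$, then \eqref{eq:dens} and Lemma~\ref{lem:events}(c) give $2^{-(d-1)/2}\ge m/N_k^{1-\rho}>1/N>e^{-d/4}$, which is false for $d\ge4$. Hence $T^2<\frac12$ and $s>0.7$. By \eqref{eq:sep}, $\tr(\bP_k\bP_l)<T^2d=(1-s^2)d$. In particular the subspaces are distinct, so $D>d$.

Since $q_0>0$, inequality \eqref{eq:A3} gives $q_0<C_2$ and
\[
T^2>\frac{(\xi-h)^2}{2m}+\frac{h^2}{2(\xi-h)^2}.
\]
As $T^2<\frac12$, this forces $|\xi-h|>h$, that is, $\xi>2h>4$. By the Cauchy--Schwarz inequality,
\[
T^2>\frac{(\xi-h)^2}{2m}+\frac{h^2}{2\xi^2}\ge\frac{\xi^2}{2m+2\xi^2}=\frac1{\pi(d-1)+2}>\frac1{\pi d}.
\]
From $\xi>4$ we get $m>25(d-1)\ge125$ and $d>4\log125>19$. Thus $d\ge20$, $m\ge21d$ and $\sqrt{dm}>90$. Moreover, $q_0<C_2<\xi^2/2<m/(2d)$.

It remains to check \eqref{eq:B}. The inequality $gW\le L$ makes $L$ positive, so $g<1$. Then $6L\le s$ gives
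\[
\lambda\le\frac{sq_0}{6\sqrt{dm}}<\frac{sm}{1000\,d}.
\]
Since $W\ge1$, the inequality $f\le\frac12$ gives $g(m+1)\le\lambda/2$. Hence $4\kappa\le2\sqrt{\lambda/m}<2/\sqrt{20000}<0.021s$. The left side of \eqref{eq:B} is therefore below $0.064s+0.021s<s/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
If $g>1$ then $|T|>1$, contrary to \eqref{eq:dens}. So $g<1$ and $T\ge\gamma+4g$.

Let $i$ be a sampled index in cluster $k$, let $l\ne k$, and put $\bc=\bc^{(k)}$. The variable $\|\bP_l\x_i\|^2$ has the law of $\sum_r(\mu_r^{(kl)})^2z_r^2/\sum_rz_r^2$. By \eqref{eq:sep} we have $\|\bc\|\le2\|\bc_+\|$, so
\[
0<\epsilon_1\le\frac{\sum_rc_r}{\|\bc\|+\sqrt{\|\bc\|^2+2\sum_rc_r}}.
\]
The right side is the positive root of $2\epsilon\|\bc\|+2\epsilon^2=\sum_rc_r$. Lemma~\ref{lem:quad} therefore gives
\[
\Prob\big[\|\bP_l\x_i\|\ge\gamma\big]\le\Prob\Big[\sum_rc_rz_r^2\le0\Big]\le e^{-\epsilon_1^2}.
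\]

By Lemma~\ref{lem:events}(a),(b) and a union bound, outside an event of the stated probability we have $\mathcal{E}$, every $\mathcal{D}_i$, and $\|\bP_l\x_i\|<\gamma$ for all $(K-1)n$ pairs $(i,l)$ as above. Any $j$ in cluster $l$ then satisfies $|\ip{\x_i}{\x_j}|\le\|\bP_l\x_i\|<T-4g$, so $j\notin\C_i$ by Lemma~\ref{lem:events}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
By Lemma~\ref{lem:AB} we may assume B. Inequality \eqref{eq:B} gives $\lambda\le m/(576d)$ and $\kappa\le1/36$, so $g\le\kappa/(24\sqrt d)$. Consequently
\begin{equation}\label{eq:small}
g\le\kappa,\qquad T-4g\ge\Big(\frac1{\sqrt\pi}-\frac1{216}\Big)\frac1{\sqrt d}>\frac1{2\sqrt d}.
\end{equation}
Let $\X_i$ be the matrix with columns $\x_j$, $j\in\C_i$, and put $q=m/(64d)$. The proof has three steps, and only the first involves probability.

\medskip\noindent\textbf{Step 1: Every sub-cluster is well spread.}
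Fix a sampled $i$ in cluster $k$. For each $j\ne i$ in that cluster, write $\x_j=\alpha_j\x_i+\sqrt{1-\alpha_j^2}\,\bb_j$ with $\alpha_j=\ip{\x_i}{\x_j}$. Condition on $\y_i$ and on all the pairs $(\alpha_j,\bw_j)$. The $\bb_j$ are then independent uniform unit vectors in $\cS_k\cap\x_i^\perp$. By \eqref{eq:xy},
\[
\ip{\y_i}{\y_j}=\sqrt{(1-\|\bw_i\|^2)(1-\|\bw_j\|^2)}\;\alpha_j+\ip{\bw_i}{\bw_j}.
\]
So the conditioning fixes the set $\C_i^*$ of the $m$ indices $j\ne i$ in cluster $k$ with the largest scores.

Let $\mathcal{F}_i$ be the event that $\frac1{4d}\le\alpha_j^2\le\frac12$ for all $j\in\C_i^*$ and yet $\sum_{j\in\C_i^*}\x_j\x_j^T\not\succeq q\bP_k$. Applying Lemma~\ref{lem:spread} conditionally in $\cS_k$, and using $m\ge21d$, we get $\Prob[\mathcal{F}_i]\le9^de^{-m/8}\le2^{-d/2}$.

From now on, assume that the sub-cluster preserving property and $\mathcal{E}$ hold. For every sampled $i$, assume also that $\mathcal{D}_i$ holds, that all $N_k-1$ values $\alpha_j^2$ are below $\frac12$, and that $\mathcal{F}_i$ does not occur. By Lemma~\ref{lem:events}(a)--(c), we have discarded an event of probability at most \eqref{eq:ours}.

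Sub-cluster preservation gives $\C_i=\{i\}\cup\C_i^*$. Lemma~\ref{lem:events}(d) and \eqref{eq:small} then give $\alpha_j^2\ge\frac1{4d}$ for $j\in\C_i^*$. Since $\mathcal{F}_i$ does not occur,
\begin{equation}\label{eq:spread}
\X_i\X_i^T\succeq q\bP_k\qquad\text{for every $k$ and every sampled $i$ in cluster $k$.}
\end{equation}

\medskip\noindent\textbf{Step 2: Noise changes the residuals little.}
For any matrix $\Y$, the singular value decomposition shows that $\|\R(\Y)\|\le1$ and $\|\R(\Y)\Y\|\le\sup_{a\ge0}\lambda a/(a^2+\lambda)=\sqrt\lambda/2$. For $\X$ of the same size, the resolvent identity reads
\[
\R(\X)-\R(\Y)=\lambda^{-1}\R(\Y)\big[\Y(\Y-\X)^T+(\Y-\X)\X^T\big]\R(\X).
\]
Hence $\|\R(\X)-\R(\Y)\|\le\|\Y-\X\|/\sqrt\lambda$. For every sampled $i$ we have $\|\Y_i\|_F=\sqrt{m+1}$ and $\|\Y_i-\X_i\|_F\le g\sqrt{m+1}$. Therefore, for all sampled $i$ and $j$,
\begin{align}
\|\R(\Y_j)\Y_i-\R(\X_j)\X_i\|_F&\le\|\R(\Y_j)-\R(\X_j)\|\,\|\Y_i\|_F+\|\Y_i-\X_i\|_F\notag\\
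&\le(\kappa+g)\sqrt{m+1}\le2\kappa\sqrt{m+1}.\label{eq:pert}
\end{align}

\medskip\noindent\textbf{Step 3: The distances separate.}
Let $i$ and $j$ be sampled indices in clusters $k$ and $l$. The matrix $\R(\X_j)$ is the identity on $\cS_l^\perp$. By \eqref{eq:spread}, it maps $\cS_l$ into itself with norm at most $\lambda/q$. If $k=l$, then \eqref{eq:B} gives
\[
\|\R(\X_j)\X_i\|_F\le\frac\lambda q\sqrt{m+1}\le\Big(\frac s9-4\kappa\Big)\sqrt{m+1}.
\]
If $k\ne l$, then \eqref{eq:spread}, now applied to $\X_i$, gives
\begin{align*}
\|\R(\X_j)\X_i\|_F^2\ge\tr\big((\I-\bP_l)\X_i\X_i^T\big)&\ge q\tr\big((\I-\bP_l)\bP_k\big)\\
&\ge qds^2=\frac{ms^2}{64}>\frac{(m+1)s^2}{81}.
\end{align*}
By \eqref{eq:pert}, $\|\R(\Y_j)\Y_i\|_F$ is at most $(s/9-2\kappa)\sqrt{m+1}$ when $k=l$, and exceeds this number when $k\ne l$. The same holds with $i$ and $j$ exchanged. Every distance within a cluster is therefore smaller than every distance across clusters.
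\end{proof}

\end{document}
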